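\documentclass[prx,twocolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dya}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\ad}{^\dagger}
\newcommand*{\id}{\openone}
\newcommand{\tin}{{\text{in}}}
\newcommand{\tout}{{\text{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Barren Plateaus in Dissipative Perceptron-Based Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dissipative quantum neural networks (DQNNs) pass a state from layer to layer and discard each layer after use. Sharma, Cerezo, Cincio, and Coles showed that, for deep global perceptrons and layers of $n$ qubits, the gradient variance is in $\OC(1/2^{2n})$ for a global cost and in $\OC(1/2^{n})$ for a local cost. Here we derive both bounds from one inequality with a half-page proof. A single second-moment average reduces the problem to the mean output state, which is maximally mixed. No recursion over perceptrons or case analysis is needed, and the argument covers any number of hidden layers, entangled targets, mixed inputs, and arbitrary observables. The same tools give the companion theorem on parameter matrix multiplication, with a constant independent of the depth.
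\end{abstract}

\maketitle

{\it Introduction.---}A neural network can be trained by gradient descent only if its gradients can be resolved. For a quantum neural network (QNN) they are estimated from repeated measurements, so exponentially small gradients make training exponentially expensive. Such barren plateaus were found first in deep random circuits~\cite{mcclean} and then in shallow circuits with global costs~\cite{cerezo}.

The perceptron-based networks of Beer {\it et al.}~\cite{beer}, now called dissipative QNNs (DQNNs), bring in fresh qubits at each layer and discard the old ones. Sharma, Cerezo, Cincio, and Coles~\cite{sharma} proved that these networks have barren plateaus too. Their proof expands the variance as a sum over four bitstrings and integrates the perceptrons recursively, each to second order. It then distinguishes six cases, according to the cost, the training pairs, and the position of the measured qubit. The calculation is done for product targets without hidden layers, and the extension to hidden layers is sketched. Arbitrary observables and mixed states are left as open questions.

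We know of no other proof of that theorem, although several results are close. Ortiz Marrero, Kieferov\'a, and Wiebe~\cite{marrero} bound gradients in networks with discarded qubits. They assume a $2$-design on all qubits together, which a DQNN does not supply. Barthel and Miao~\cite{barthel,miao} study the Riemannian gradient of a single gate, which is essentially the operator $M$ in our proof, and evaluate its variance by Weingarten calculus. Zhang, Zhu, Liu, and Wang~\cite{zhang} show that a $1$-design suffices to flatten a fidelity cost, with a bound that grows exponentially in the number of qubits of the varied gate.

Here we prove the main theorem of Ref.~\cite{sharma} without computing any second moment of the rest of the network. We rotate the generator of the differentiated gate while holding its perceptron fixed. The Cauchy--Schwarz inequality, used as in the uncertainty relation~\cite{robertson}, then bounds the mean squared gradient by an expression {\it linear} in the output state. The ingredients are standard, and our contribution is this reduction. We also give a short proof of the second theorem of Ref.~\cite{sharma}. It uses the mixing of Pauli strings by $2$-designs, as in Ref.~\cite{uvarov}, and the idea that nonunital operations in a random circuit shrink observables on average~\cite{mele,angrisani}.

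\bigskip

{\it Preliminaries.---}The network has layers $l=0,\ldots,L$ of $n$ qubits each, with $L\geq1$ arbitrary. Layer $0$ holds the input $\rho_x^\tin$, and all other qubits start in $\ket{0}$. The global perceptron $V_j^l$ is a unitary on $n+1$ qubits, namely all of layer $l-1$ and qubit $j$ of layer $l$. The perceptrons act in the order $V_1^1,\ldots,V_n^1,V_1^2,\ldots,V_n^L$, and $\rho_x^\tout$ denotes the final reduced state of layer $L$.

For $N$ training inputs and Hermitian operators $O_x$ on layer $L$, the cost is
\begin{equation}\label{eq:cost}
C=\frac1N\sum_{x=1}^N C_x\,,\qquad C_x=\Tr[O_x\rho_x^\tout]\,.
\end{equation}
The global cost $C^G$ and the local cost $C^L$ of Ref.~\cite{sharma} use
\begin{align}
O_x^G&=\id-\dya{\phi_x^\tout}\,,\\
O_x^L&=\id-\frac1n\sum_{j=1}^n\dya{\psi_{x,j}^\tout}\otimes\id_{\overline{j}}\,,
\end{align}
where $\ket{\phi_x^\tout}$ is any $n$-qubit state and $\ket{\psi_{x,j}^\tout}$ is any state of qubit $j$.

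Our bounds depend on an observable only through the variance of its spectrum. Let $\tau$ be the trace divided by the dimension, and for Hermitian $X$ set
\begin{equation}\label{eq:v}
v(X)=\tau(X^2)-\tau(X)^2=\min_{c\in\mathbb{R}}\tau\big((X-c\id)^2\big)\,.
\end{equation}
We write $\bar v=\max_x v(O_x)$. The operator $\id-O_x^G$ is a rank-one projector. The operator $O_x^L-\id/2$ is $1/(2n)$ times a sum of $n$ traceless involutions on different qubits. Hence
\begin{equation}\label{eq:vGL}
v(O_x^G)\leq\frac1{2^n}\,,\qquad v(O_x^L)=\frac1{4n}\,.
\end{equation}

Angle brackets denote the average over the random initialization. A random unitary $U$ is a $2$-design if the averages of $U\otimes U^*$ and $(U\otimes U^*)^{\otimes2}$ equal their Haar values~\cite{dankert}.

\bigskip

{\it Random parameterized quantum circuits.---}In the first training method, a perceptron is a circuit
\begin{equation}\label{eq:param}
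V_j^l=\prod_{k=1}^{\eta}e^{-i\theta^k\Gamma_k/2}\,W_k\,,
\end{equation}
with fixed unitaries $W_k$ and fixed Hermitian generators satisfying $\Tr[\Gamma_k^2]\leq2^{n+1}$. Choose a parameter $\theta^\nu$ in any one perceptron. Let $B$ be the product of its factors with $k<\nu$, and $A$ the product of those with $k\geq\nu$. With $\partial_\nu=\partial/\partial\theta^\nu$, we have
\begin{equation}\label{eq:BA}
V_j^l=BA\,,\qquad \partial_\nu V_j^l=-\frac i2\,B\Gamma_\nu A\,.
\end{equation}
The next statement contains Theorem~1 of Ref.~\cite{sharma}.

\begin{theorem}\label{thm1}
Let $A$, $B$, and the remaining perceptrons be independent $2$-designs on $n+1$ qubits. For any depth, input states, and observables, $\avg{\partial_\nu C}=0$ and
\begin{equation}\label{eq:thm1}
\Var[\partial_\nu C]\leq\frac{\bar v}{2^n}\,.
\end{equation}
In particular, by Eq.~\eqref{eq:vGL},
\begin{equation}
\Var[\partial_\nu C^G]\leq\frac1{2^{2n}}\,,\qquad
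\Var[\partial_\nu C^L]\leq\frac1{4n\,2^{n}}\,.
\end{equation}
\end{theorem}

The proof is in Sec.~\ref{sec:thm1} of the Supplemental Material. It rests on the fact that, for Haar-random $A$ and $B$, the generator $B\Gamma_\nu B\ad$ is independent of the perceptron $BA$. The derivative is thus taken in a random direction, which gives
\begin{equation}
\avg{(\partial_\nu C_x)^2}\leq\frac1{2^n}\,\Tr\big[O_x^2\avg{\rho_x^\tout}\big]\,.
\end{equation}
It remains only to subtract a constant from $O_x$ and insert $\avg{\rho_x^\tout}=\id/2^n$. For the global cost, the second factor of $1/2^n$ is the mean fidelity with the target.

\bigskip

{\it Parameter matrix multiplication.---}In the second training method~\cite{beer}, all perceptrons move at once:
\begin{equation}\label{eq:update}
V_j^l(s+\varepsilon)=e^{i\varepsilon H_j^l}\,V_j^l(s)\,.
\end{equation}
Each $H_j^l$ is Hermitian, acts on the qubits of $V_j^l$, and satisfies $\Tr[(H_j^l)^2]\leq2^{n+1}$. As in Ref.~\cite{sharma}, the derivative $\partial_sC$ is taken at $s=0$, and the $H_j^l$ are held fixed in the average. The next statement contains Theorem~2 of that work.

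\begin{theorem}\label{thm2}
Let the $V_j^l(0)$ be independent $2$-designs on $n+1$ qubits. For any depth, input states, and observables, $\avg{\partial_sC}=0$ and
\begin{equation}\label{eq:thm2}
\Var[\partial_sC]\leq\frac{200\,n\,\bar v}{2^n}\,.
\end{equation}
In particular, $\Var[\partial_sC^G]\leq200\,n/2^{2n}$ and $\Var[\partial_sC^L]\leq50/2^n$, so both are in $\OC(1/2^n)$ uniformly in $L$.
\end{theorem}

Here $nL$ perceptrons contribute to the derivative. In Sec.~\ref{sec:thm2} we propagate the observable backwards and bound each contribution by the amount of $v$ lost at that perceptron. These losses telescope, so no covariance between perceptrons has to be computed.

\bigskip

{\it Conclusions.---}The barren plateau of Theorem~\ref{thm1} follows from the random direction of the derivative and the uniform mean output state. The global and local costs differ only through the value of $v(O_x)$. Since neither proof uses purity or the form of the observable, the two theorems also answer the questions of Ref.~\cite{sharma} on arbitrary Hamiltonians and mixed inputs, for costs of the form~\eqref{eq:cost}. We have not revisited the shallow examples of that work or its supplementary sketch for perceptrons with several output qubits, and we do not claim that our bounds are tight.

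\onecolumngrid
\pagebreak
\appendix

\begin{center}
{\Large\bf Supplemental Material}
\end{center}

Section~\ref{sec:prelim} proves three elementary facts. Sections~\ref{sec:thm1} and~\ref{sec:thm2} deduce Theorems~\ref{thm1} and~\ref{thm2} from them, independently of each other.

\section{Preliminaries}\label{sec:prelim}

We write $d=2^{n+1}$ and note that $d/(d^2-1)\leq2^{-n}$. The trace norm and the Hilbert--Schmidt norm, both unnormalized, are $\|\cdot\|_1$ and $\|\cdot\|_2$. The letters $P,Q$ range over the $d^2-1$ nonidentity Pauli strings on $n+1$ qubits.

\medskip

\noindent\textbf{Two reductions.} Each derivative $\partial C_x$ is linear in $U\otimes U^*$ for each of the independent $2$-designs $U$. Its first two moments are therefore unchanged if we take all these unitaries to be Haar distributed, and we do so from now on. Moreover, $(\partial C)^2\leq\frac1N\sum_x(\partial C_x)^2$. It is thus enough to show, for a single $x$, that $\partial C_x$ has mean zero and that its second moment obeys the stated bound.

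\begin{lemma}\label{lem:haar}
Let $U$ be Haar distributed on $n+1$ qubits. The real numbers $u_{PQ}=\tau(PUQU\ad)$, for which $U\ad PU=\sum_Qu_{PQ}Q$, satisfy
\begin{equation}\label{eq:orth}
\avg{u_{PQ}}=0\,,\qquad\avg{u_{PQ}\,u_{P'Q'}}=\frac{\delta_{PP'}\delta_{QQ'}}{d^2-1}\,.
\end{equation}
Consequently, for fixed Hermitian $M$ and $\Gamma$ with $\Tr[M]=0$, the variable $\Tr[MU\Gamma U\ad]$ has mean zero and second moment at most $\|M\|_2^2\,\|\Gamma\|_2^2/(d^2-1)$.
\end{lemma}

\begin{proof}
For a Pauli string $E$, the substitution $U\to EU$ preserves the distribution. It multiplies $u_{PQ}$ by $+1$ or $-1$ according to whether $E$ commutes or anticommutes with $P$. Some $E$ anticommutes with $P$, and if $P\neq P'$ some $E$ anticommutes with exactly one of them. Together with the same argument for $U\to UE$, this gives all the zeros in Eq.~\eqref{eq:orth}. The strings $Q$ are unitarily conjugate, so $\avg{u_{PQ}^2}$ does not depend on $Q$, and $\sum_Qu_{PQ}^2=1$ fixes its value. The last claim follows from $\Tr[MU\Gamma U\ad]=d\sum_{P,Q}\tau(MP)\tau(\Gamma Q)u_{PQ}$ and $d\sum_P\tau(XP)^2\leq\|X\|_2^2$ for $X=M,\Gamma$.
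\end{proof}

\begin{lemma}\label{lem:mixed}
Just after $V_j^l$ acts, the mean reduced state of qubits $1,\ldots,j$ of layer $l$ is maximally mixed. In particular, $\avg{\rho_x^\tout}=\id/2^n$.
\end{lemma}

\begin{proof}
For each $k\leq j$, replace $V_k^l$ by $E_kV_k^l$, where $E_k$ is a Pauli operator or the identity on qubit $k$ of layer $l$. This preserves the distribution. Since $E_k$ commutes with $V_{k'}^l$ for $k'\neq k$, it conjugates the reduced state by $E_1\otimes\cdots\otimes E_j$. The mean state thus commutes with every Pauli string and is proportional to $\id$.
\end{proof}

\begin{lemma}\label{lem:cs}
For a state $\rho$ and a Hermitian operator $X$ on a bipartite system $\SC\RC$, we have $\|\Tr_\RC[X\rho]\|_2^2\leq\Tr[X^2\rho]$.
\end{lemma}

\begin{proof}
A partial trace does not increase the trace norm. Hence, by the Cauchy--Schwarz inequality,
\[
\|\Tr_\RC[X\rho]\|_2\leq\|\Tr_\RC[X\rho]\|_1\leq\|X\rho\|_1\leq\|X\sqrt\rho\|_2\,\|\sqrt\rho\|_2=\Tr[X^2\rho]^{1/2}\,.\qedhere
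\]
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{sec:thm1}

\begin{proof}
Adding a constant to $O_x$ does not change the derivative, so we may assume $\tau(O_x)=0$. Let $\SC$ be the qubits of $V=V_j^l=BA$, and let $\RC$ be all other qubits of the network, including the discarded ones. Let $\rho$ be the state of $\SC\RC$ just after $V$. Set $\widetilde O=V_>\ad(\id\otimes O_x)V_>$, where $V_>$ is the product of the later perceptrons. Equation~\eqref{eq:BA} says that $\partial_\nu V=-\frac i2(B\Gamma_\nu B\ad)V$, and therefore
\begin{equation}
\partial_\nu C_x=-\frac i2\Tr\big[\widetilde O\,[B\Gamma_\nu B\ad,\rho]\big]=\Tr[MB\Gamma_\nu B\ad]\,,\qquad M=\frac i2\Tr_\RC\big[\widetilde O\rho-\rho\widetilde O\big]\,.
\end{equation}
The operator $M$ is Hermitian and traceless. Since $\Tr_\RC[\rho\widetilde O]$ is the adjoint of $\Tr_\RC[\widetilde O\rho]$, Lemma~\ref{lem:cs} gives
\begin{equation}\label{eq:M}
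\|M\|_2^2\leq\|\Tr_\RC[\widetilde O\rho]\|_2^2\leq\Tr[\widetilde O^2\rho]=\Tr[O_x^2\rho_x^\tout]\,.
\end{equation}

Now $M$ depends on $A$ and $B$ only through $V=BA$. For every fixed $B$ this product is Haar distributed, so $B$ is independent of $V$ and the other perceptrons, and hence of $M$. We may therefore apply Lemma~\ref{lem:haar} to $B$ with $M$ fixed. This gives $\avg{\partial_\nu C_x}=0$ and, by $\|\Gamma_\nu\|_2^2\leq d$, Eq.~\eqref{eq:M}, and Lemma~\ref{lem:mixed},
\[
\avg{(\partial_\nu C_x)^2}\leq\frac{d}{d^2-1}\avg{\|M\|_2^2}\leq\frac1{2^n}\Tr\big[O_x^2\avg{\rho_x^\tout}\big]=\frac{\tau(O_x^2)}{2^n}=\frac{v(O_x)}{2^n}\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{sec:thm2}

\begin{proof}
Number the perceptrons by $t=(l-1)n+j$, and write $V_t=V_j^l(0)$ and $H_t=H_j^l$. Let $\SC_t$ be the qubits of $V_t$, and let $\RC_t$ be qubits $1,\ldots,j-1$ of layer $l$. Let $\rho_t$ be the reduced state of $\SC_t\RC_t$ just before $V_t$. We propagate the observable backwards by
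\begin{equation}\label{eq:back}
\Omega_{nL}=O_x\,,\qquad\Omega_{t-1}=\bra0V_t\ad\Omega_tV_t\ket0\,,
\end{equation}
where $\ket0$ refers to qubit $j$ of layer $l$. Operators are extended by the identity when needed, which changes neither $\tau$ nor $v$. Then $\Omega_t$ acts on $\SC_t\RC_t$ and depends only on the perceptrons after $V_t$, while $\rho_t$ depends only on those before it. Since $C_x=\Tr[\Omega_tV_t\rho_tV_t\ad]$ for every $t$, the product rule gives
\begin{equation}
\partial_sC_x=\sum_{t=1}^{nL}g_t\,,\qquad g_t=\Tr\big[\,i[\Omega_t,H_t]\,V_t\rho_tV_t\ad\big]\,.
\end{equation}
Split $\Omega_t=\id_{\SC_t}\otimes Y_t+X_t$ with $\Tr_{\SC_t}[X_t]=0$. The two parts are orthogonal, so $v(\Omega_t)=v(Y_t)+\tau(X_t^2)$. We set
\begin{equation}
v_t=\avg{v(\Omega_t)}\,,\qquad w_t=\avg{\tau(X_t^2)}\,.
\end{equation}

\noindent\textbf{Contribution of one perceptron.} We claim that
\begin{equation}\label{eq:one}
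\avg{g_t}=0\,,\qquad\avg{g_t^2}\leq\frac{8w_t}{2^n}\,.
\end{equation}
As $H_t$ acts only on $\SC_t$, the Hermitian operator $K=i[\Omega_t,H_t]=i[X_t,H_t]$ has $\Tr_{\SC_t}[K]=0$. We can thus write $K=\sum_PP\otimes K_P$. With $U=V_t$ in Lemma~\ref{lem:haar},
\begin{equation}
g_t=\sum_{P,Q}u_{PQ}\Tr[QF_P]\,,\qquad F_P=\Tr_{\RC_t}[(\id\otimes K_P)\rho_t]=F_P\ad\,.
\end{equation}
Lemmas~\ref{lem:haar} and~\ref{lem:cs} give $\avg{g_t}_{V_t}=0$ and
\begin{equation}
\avg{g_t^2}_{V_t}\leq\frac{d}{d^2-1}\sum_P\|F_P\|_2^2\leq\frac1{2^n}\sum_P\Tr[(\id\otimes K_P^2)\rho_t]\,.
\end{equation}
The state $\rho_t$ is independent of $K$, and its mean on $\RC_t$ is maximally mixed by Lemma~\ref{lem:mixed} (trivially so if $j=1$). Using $\sum_P\tau(K_P^2)=\tau(K^2)$ and $\|K\|_2\leq2\|X_tH_t\|_2$, we obtain
\begin{equation}\label{eq:HX}
\avg{g_t^2}\leq\frac1{2^n}\avg{\tau(K^2)}\leq\frac4{2^n}\,\tau\big(H_t^2\avg{X_t^2}\big)\,.
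\end{equation}

The distribution of $\Omega_t$, and hence of $X_t$, is invariant under conjugation by any unitary $W$ on layer $l-1$. For $j<n$ this follows from the substitution $V_{t+1}\to V_{t+1}W$, and for $j=n$ the operator $\Omega_t$ acts trivially on that layer. So $\avg{X_t^2}$ acts trivially on layer $l-1$, and its normalized partial trace over $\RC_t$ has the form $\id\otimes y$. Here $y\geq0$ is a one-qubit operator with $\tau(y)=w_t$, so $y\leq2w_t\id$. It follows that $\tau(H_t^2\avg{X_t^2})\leq2w_t\tau(H_t^2)\leq2w_t$, and Eq.~\eqref{eq:HX} yields Eq.~\eqref{eq:one}.

\medskip

\noindent\textbf{Loss at one perceptron.} We claim that
\begin{equation}\label{eq:loss}
v_{t-1}\leq v_t-\frac{w_t}2\,.
\end{equation}
Write $X_t=\sum_PP\otimes X_{t,P}$. By Eq.~\eqref{eq:back},
\begin{equation}
\Omega_{t-1}=\id\otimes Y_t+\sum_{P,Q}u_{PQ}\,\bra0Q\ket0\otimes X_{t,P}\,.
\end{equation}
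Exactly $d^2/2-1$ of the strings $Q$ are diagonal on qubit $j$ of layer $l$. For these $\bra0Q\ket0$ squares to the identity, and for the others it vanishes. Taking $c=\tau(Y_t)$ in Eq.~\eqref{eq:v} and using Eq.~\eqref{eq:orth}, we find
\begin{equation}
\avg{v(\Omega_{t-1})}_{V_t}\leq v(Y_t)+\frac{d^2/2-1}{d^2-1}\,\tau(X_t^2)\leq v(\Omega_t)-\frac12\tau(X_t^2)\,.
\end{equation}
Averaging over the later perceptrons proves Eq.~\eqref{eq:loss}.

\medskip

\noindent\textbf{Sum over the network.} By Eq.~\eqref{eq:loss}, $v_t$ is nondecreasing in $t$. At the first perceptron of a layer $\RC_t$ is empty, so $w_t=v_t$ and $v_{t-1}\leq v_t/2$. Hence $v_{nl}\leq2^{l-L}v(O_x)$. Telescoping Eq.~\eqref{eq:loss} over layer $l$ gives
\begin{equation}
\sum_{j=1}^nw_{(l-1)n+j}\leq2v_{nl}\leq2\cdot2^{l-L}v(O_x)\,.
\end{equation}
The triangle inequality for the root mean square, Eq.~\eqref{eq:one}, and the Cauchy--Schwarz inequality within each layer now give
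\begin{equation}
\avg{(\partial_sC_x)^2}^{1/2}\leq\sum_{t=1}^{nL}\left(\frac{8w_t}{2^n}\right)^{1/2}\leq\sum_{l=1}^L\left(\frac{16\,n\,2^{l-L}v(O_x)}{2^n}\right)^{1/2}\leq4(2+\sqrt2)\left(\frac{n\,v(O_x)}{2^n}\right)^{1/2}.
\end{equation}
Since $16(2+\sqrt2)^2<200$ and $\avg{\partial_sC_x}=\sum_t\avg{g_t}=0$, the theorem follows.
\end{proof}

\end{document}
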